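# A Short Proof of Convergence for Multi-Agent Mirror Descent with Delays and Noise

Claude

*Autonomous unpublished manuscript*

Zhou, Mertikopoulos, Bambos, Glynn and Tomlin showed that online mirror descent (OMD) and delayed mirror descent (DMD) converge to the Nash set of a λ-variationally stable game when feedback is late and noisy. We derive all of their convergence theorems, at full strength, from one short deterministic argument. After the dual iterates are shifted by the tail of the noise series, both algorithms become an implicit scheme with a vanishing error. Along such a scheme, every step either decreases the Fenchel coupling by a fixed multiple of the step size or ends where the coupling is already small. The only probabilistic result needed is that $L^2$-bounded martingales converge. The same argument, with one further estimate, gives almost sure convergence of noisy DMD under arbitrary asynchronous delays of order $t\log t$, which those authors conjectured.

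*Key words:* Mirror descent; multi-agent learning; delayed feedback; variational stability.

*MSC2000 subject classification:* Primary 91A26; secondary 62L20, 68T05.

---

## 1. Introduction

In multi-agent online learning, players repeatedly choose actions and adjust them using feedback about their own rewards. Under mirror descent, a player accumulates reward gradients in a dual vector and plays the action that maximizes a regularized linear score. In a distributed system these gradients may be inexact, and they may reach different players late and out of order. Does play still approach a Nash equilibrium?

Zhou, Mertikopoulos, Bambos, Glynn and Tomlin [13] answered this question positively for λ-variationally stable games. Their main result concerns DMD, in which a player reuses its latest feedback until more arrives. DMD converges under asynchronous and possibly unbounded delays when gradients are exact. It converges almost surely under asynchronous bounded delays when they are noisy. They also prove convergence of OMD under synchronous bounded delays, with or without noise. This paper gives one elementary proof of all these statements.

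### 1.1. Related Work

Three methods have been used for results of this kind. Each tracks an energy, usually the Fenchel coupling of [9, 10].

First, for exact gradients, [13] and its conference version [12] show that play returns infinitely often to each neighborhood of equilibrium. A separate argument, with two cases and four time thresholds in [13], then shows that play is eventually trapped there. Both parts rest on a second-order bound for the conjugate of the regularizer.

Second, since noise breaks the trapping argument, [13] handles noisy gradients by comparing interpolated iterates with the flow of a differential equation. This takes seven steps and uses the theory of asymptotic pseudotrajectories together with two martingale limit theorems. The details are given for OMD with a unique equilibrium, and the remaining noisy cases are asserted by analogy. Continuous-time dynamics also underlie the later framework of [8] and the analysis of large delays in [14], where each update uses a fresh sample.

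Third, there is a shorter route through almost-supermartingales. One proves that the energy converges and, separately, that it tends to zero along a subsequence. This is done without delays in [11] and for a queue-based algorithm with sublinear delays in [4]; see also [5]. That route needs summable errors, which the delay assumption of [13] does not supply (Remark 5.1).

### 1.2. Our Contributions

Our main observation is that the analysis shortens if the drift is evaluated at the *end* of each step. The gradients are already stale, so one more round of staleness costs nothing. The energy inequality then has no second-order term, and it gives

$$E^{t+1}\le\max\{\epsilon,\;E^t-c\gamma^t\},$$

where $E^t$ is the energy and $\gamma^t$ the step size. This inequality replaces both the recurrence and the trapping arguments, and it applies directly to sets of equilibria. Noise is removed beforehand by a change of variables, so no differential equation is needed.

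The ingredients have earlier sources. The energy inequality is a one-step form of the "be the leader" argument [6], also used for implicit updates in [7]. Shifting by the tail of a convergent noise series is a classical device in stochastic approximation; see, e.g., [2]. Delays are treated as vanishing errors in [1, 13], and the setwise Fenchel coupling appears in [10, 11]. Our contribution is their combination in Proposition 3.1.

Theorems 4.1 and 5.1 below contain all five convergence theorems of [13], and no lemma of that paper is assumed. Theorem 5.2 and Lemma 5.1 settle the conjecture in [13, Remark 5.3]. The appendix is needed only for this extension.

## 2. Problem Setup

We use the model of [13]. Superscripts on sequences denote time.

### 2.1. Continuous Games and Mirror Maps

Player $i\in\{1,\dots,N\}$ has a nonempty compact convex action set $\mathcal X_i\subset\mathbb R^{n_i}$ and a reward function $u_i$ on $\mathcal X=\prod_i\mathcal X_i$. We write $v_i=\nabla_{x_i}u_i$ and $v=(v_1,\dots,v_N)$. We only need $v$ to be continuous, whereas [13] assumes that it is Lipschitz.

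Each player has a *regularizer* $h_i:\mathcal X_i\to\mathbb R$, which is continuous and strongly convex with respect to some norm. The *mirror map* is $C(y)=(C_1(y_1),\dots,C_N(y_N))$, where

$$C_i(y_i)=\arg\max_{x_i\in\mathcal X_i}\{y_i\cdot x_i-h_i(x_i)\}.$$

### 2.2. Mirror Descent under Delays and Noise

Player $i$'s feedback from round $s$ is $v_i(x^s)+\xi_i^{s+1}$. It arrives in round $s+d_i^s-1$, where the delays $d_i^s$ are deterministic positive integers. Let $\mathcal G_i^t=\{s:s+d_i^s-1=t\}$ be the batch arriving in round $t$. Let $\tilde{\mathcal G}_i^t$ be the last nonempty batch among $\mathcal G_i^0,\dots,\mathcal G_i^t$. For DMD we adopt the convention of [13] that $\mathcal G_i^0\neq\emptyset$.

Both algorithms start from an arbitrary $y^0$ and play $x^t=C(y^t)$. Their updates are

$$y_i^{t+1}=y_i^t+\alpha^t\sum_{s\in\mathcal G_i^t}\big(v_i(x^s)+\xi_i^{s+1}\big),\tag{OMD}$$

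$$y_i^{t+1}=y_i^t+\frac{\alpha^t}{|\tilde{\mathcal G}_i^t|}\sum_{s\in\tilde{\mathcal G}_i^t}\big(v_i(x^s)+\xi_i^{s+1}\big).\tag{DMD}$$

The step sizes are positive and non-increasing, with $\sum_t\alpha^t=\infty$ and $\sum_t(\alpha^t)^2<\infty$. Exact feedback is the case $\xi\equiv0$.

**Assumption 2.1.** *Let $\mathcal F^t$ be generated by $\xi^1,\dots,\xi^t$. There is a constant $\sigma$ such that, almost surely for all $t$,*

$$\mathbf E[\xi^{t+1}\mid\mathcal F^t]=0,\qquad \mathbf E[\|\xi^{t+1}\|^2\mid\mathcal F^t]\le\sigma^2.$$

The choice of norm affects only the value of $\sigma$.

## 3. λ-Variational Stability

### 3.1. Definition

Given $\lambda\in\mathbb R_{++}^N$, we absorb the weights into the notation:

$$\langle y,x\rangle=\sum_i\lambda_i\,y_i\cdot x_i,\qquad \|x\|^2=\langle x,x\rangle,\qquad h(x)=\sum_i\lambda_ih_i(x_i).$$

By equivalence of norms, $h$ is $K$-strongly convex with respect to $\|\cdot\|$ for some $K>0$.

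**Definition 3.1.** The game is *λ-variationally stable* if its set $\mathcal X^*$ of Nash equilibria is nonempty and, for every $x\in\mathcal X$ and $p\in\mathcal X^*$,

$$\langle v(x),x-p\rangle\le0,\quad\text{with equality if and only if }x\in\mathcal X^*.$$

We assume this throughout. The set $\mathcal X^*$ is then compact, since it is the zero set of the continuous function $x\mapsto\langle v(x),x-p\rangle$ for any fixed $p\in\mathcal X^*$.

### 3.2. λ-Fenchel Coupling

The point $C(y)$ maximizes $\Phi_y(x)=\langle y,x\rangle-h(x)$ over $\mathcal X$. The *λ-Fenchel coupling* of [13] is the amount by which $p$ falls short of that maximum:

$$F(p,y)=\Phi_y(C(y))-\Phi_y(p).$$

We keep the following standing assumption of [13, Remark 4.1] throughout.

**Assumption 3.1.** *If $C(y^n)\to p$, then $F(p,y^n)\to0$.*

**Lemma 3.1.** *For all $p\in\mathcal X$ and all $y,y'$:*

1. $F(p,y)\ge\frac K4\|C(y)-p\|^2$.
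2. $F(p,y')\le F(p,y)+\langle y'-y,\,C(y')-p\rangle$.
3. $\|C(y')-C(y)\|\le\frac4K\|y'-y\|$.

*Proof:* Put $x=C(y)$ and $x'=C(y')$. Statement 1 follows from

$$\Phi_y(x)\ge\Phi_y\big(\tfrac{x+p}2\big)\ge\tfrac12\Phi_y(x)+\tfrac12\Phi_y(p)+\tfrac K8\|x-p\|^2.$$

For Statement 2, write $F(p,y')=\Phi_y(x')-\Phi_y(p)+\langle y'-y,x'-p\rangle$ and use $\Phi_y(x')\le\Phi_y(x)$. These two statements with $p=x$ give $\frac K4\|x'-x\|^2\le F(x,y')\le\langle y'-y,x'-x\rangle$, which implies Statement 3. ∎

### 3.3. A Pathwise Convergence Criterion

**Proposition 3.1.** *Let $x^t=C(y^t)$ and $y^{t+1}=y^t+\gamma^tw^t+\eta^t$, where $\gamma^t\ge0$ and $\sum_t\gamma^t=\infty$. Suppose that, for some integers $0\le m^t\le t$:*

*(a) each $w_i^t$ is a convex combination of the vectors $v_i(x^s)$ with $m^t\le s\le t$;*

*(b) $\delta^t:=\sum_{k=m^t}^t\gamma^k\to0$;*

*(c) the series $\sum_t\eta^t$ converges.*

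*Then $\operatorname{dist}(x^t,\mathcal X^*)\to0$.*

*Proof:* There are three steps.

1\. *Pass to an implicit scheme.* Let $r^t=\sum_{k\ge t}\eta^k$ and $z^t=y^t+r^t$. Then $r^t\to0$ and $z^{t+1}=z^t+\gamma^tw^t$. Since $v$ is bounded, $M=\sup_t\|w^t\|$ is finite. Also $m^t\to\infty$, by (b) and $\sum_t\gamma^t=\infty$. Hence

$$\max_{m^t\le s\le t}\|z^{t+1}-y^s\|\le M\delta^t+\sup_{s\ge m^t}\|r^s\|\longrightarrow0.$$

The map $v\circ C$ is uniformly continuous, because $C$ is Lipschitz and $\mathcal X$ is compact. So (a) gives

$$z^{t+1}=z^t+\gamma^t\big(v(C(z^{t+1}))+b^t\big),\qquad b^t\to0.\tag{3.1}$$

2\. *The drift is negative where the energy is not small.* Let $E(z)=\inf_{p\in\mathcal X^*}F(p,z)$ and fix $\epsilon>0$. There is $c>0$ such that

$$E(z)>\epsilon\quad\Longrightarrow\quad\langle v(C(z)),C(z)-p\rangle\le-2c\ \text{ for all }p\in\mathcal X^*.\tag{3.2}$$

Otherwise, compactness gives points $z_n$ with $E(z_n)>\epsilon$ and $C(z_n)\to x$, and points $p_n\to p$ in $\mathcal X^*$, such that $\langle v(x),x-p\rangle\ge0$. Stability forces $x\in\mathcal X^*$. Then $E(z_n)\le F(x,z_n)\to0$ by Assumption 3.1, a contradiction.

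3\. *Descend.* Choose $T$ so that $\|b^t\|\operatorname{diam}\mathcal X\le c$ for $t\ge T$. If $t\ge T$ and $E(z^{t+1})>\epsilon$, then Lemma 3.1(2), (3.1) and (3.2) give $F(p,z^{t+1})\le F(p,z^t)-c\gamma^t$ for every $p\in\mathcal X^*$. Taking the infimum over $p$, we obtain

$$E(z^{t+1})\le\max\{\epsilon,\;E(z^t)-c\gamma^t\}\qquad\text{for all }t\ge T.$$

By induction, $E(z^t)\le\max\{\epsilon,\,E(z^T)-c\sum_{k=T}^{t-1}\gamma^k\}$, and the right side equals $\epsilon$ for large $t$. Since $\epsilon$ was arbitrary, $E(z^t)\to0$. Statements 1 and 3 of Lemma 3.1 now give

$$\operatorname{dist}(x^t,\mathcal X^*)\le\tfrac4K\|r^t\|+\sqrt{\tfrac4KE(z^t)}\longrightarrow0.\qquad∎$$

## 4. Multi-Agent Online Mirror Descent under Imperfect Information

### 4.1. The Noise Series

In both algorithms, the noise in round $t$ has the form

$$\eta_i^t=\sum_{s\le t}a_i^{t,s}\xi_i^{s+1},\qquad 0\le a_i^{t,s}\le\alpha^t,\tag{4.1}$$

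with deterministic coefficients. Samples can be reordered or reused, so the $\eta^t$ need not be martingale differences. Grouping the terms by lag restores that property.

**Lemma 4.1.** *Suppose Assumption 2.1 holds and, for some $L$, $a_i^{t,s}=0$ whenever $t-s>L$. Then $\sum_t\eta^t$ converges almost surely.*

*Proof:* For each $\ell\in\{0,\dots,L\}$, the partial sums of $\sum_sa_i^{s+\ell,s}\xi_i^{s+1}$ form a martingale. It is bounded in $L^2$ because $\sum_t(\alpha^t)^2<\infty$, and every $L^2$-bounded martingale converges almost surely [3]. The series $\sum_t\eta_i^t$ is the sum of these $L+1$ series, each with its index shifted by $\ell$. ∎

### 4.2. Convergence of Multi-Agent OMD to Nash under Synchronous Delays

**Theorem 4.1** ([13, Theorems 4.1, 4.2 and 4.5]). *Suppose that $d_i^s=d^s\le D$ for all $i$ and $s$, and that Assumption 2.1 holds. Then OMD satisfies $\operatorname{dist}(x^t,\mathcal X^*)\to0$ almost surely. With exact feedback, the convergence is deterministic.*

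*Proof:* All players have the same batch $\mathcal G^t$. Put $\gamma^t=\alpha^t|\mathcal G^t|$ and $m^t=\max\{0,t-D+1\}$. Let $w^t$ be the average of $v(x^s)$ over $s\in\mathcal G^t$, or $v(x^t)$ if the batch is empty. Each gradient arrives exactly once, so

$$\sum_t\gamma^t=\sum_s\alpha^{s+d^s-1}\ge\sum_s\alpha^{s+D-1}=\infty.$$

Since $\mathcal G^t\subset[m^t,t]$, condition (a) holds and $\delta^t\le D^2\alpha^{m^t}\to0$. Lemma 4.1 gives (c) almost surely, so Proposition 3.1 applies. ∎

## 5. Multi-Agent Delayed Mirror Descent under Imperfect Information

### 5.1. Main Delay Assumption

From now on, $m^t=\min_i\min\tilde{\mathcal G}_i^t$ is the oldest round whose feedback is in use at time $t$. The following is Assumption 5.1 of [13], stated for all players at once.

**Assumption 5.1.** $\delta^t=\sum_{k=m^t}^t\alpha^k\to0$.

**Remark 5.1.** For Lipschitz $v$, delays contribute an error $O(\alpha^t\delta^t)$ to the energy in round $t$. These bounds need not be summable. If $\alpha^t=1/t$ and $d_i^t=\lceil t/\log t\rceil$ for large $t$, then $\delta^t\sim1/\log t$. Assumption 5.1 holds, but $\sum_t\alpha^t\delta^t=\infty$.

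### 5.2. Convergence of Multi-Agent DMD to Nash under Asynchronous Delays

**Theorem 5.1** ([13, Theorems 5.1 and 5.2]). *Let $x^t$ be generated by DMD.*

1. *With exact feedback and Assumption 5.1, $\operatorname{dist}(x^t,\mathcal X^*)\to0$.*
2. *With Assumption 2.1 and $d_i^s\le D$ for all $i$ and $s$, $\operatorname{dist}(x^t,\mathcal X^*)\to0$ almost surely.*

*Proof:* Apply Proposition 3.1 with $\gamma^t=\alpha^t$ and with $w_i^t$ the average of $v_i(x^s)$ over $s\in\tilde{\mathcal G}_i^t$. Condition (a) holds by construction. For Statement 1, condition (b) is Assumption 5.1, and $\eta^t=0$.

For Statement 2, each player receives feedback at least once in any $D$ consecutive rounds, and that feedback is less than $D$ rounds old on arrival. Thus $m^t>t-2D$, so $\delta^t\le2D\alpha^{m^t}\to0$. Lemma 4.1 gives (c) almost surely. ∎

This completes the proof of the convergence theorems of [13].

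### 5.3. Almost Sure Convergence under Unbounded Delays and Noise

Bounded delays served only to verify (b) and (c), so they can be relaxed. In the notation of (4.1), let $\omega_i^s=\sum_ta_i^{t,s}$ be the total weight that DMD gives to player $i$'s sample from round $s$.

**Theorem 5.2.** *Suppose Assumptions 2.1 and 5.1 hold and $\sum_s(\omega_i^s)^2<\infty$ for every $i$. Then DMD satisfies $\operatorname{dist}(x^t,\mathcal X^*)\to0$ almost surely.*

**Lemma 5.1.** *If $d_i^s=O(s\log s)$ for every $i$, and $\alpha^t=1/(t\log t\log\log t)$ for large $t$, then Assumption 5.1 holds and $\sum_s(\omega_i^s)^2<\infty$ for every $i$.*

**Remark 5.2.** These are the delays and step sizes of [13, Lemma 5.1], so the two statements together prove the conjecture in [13, Remark 5.3]. That remark also considers the case where no batch is empty. There each sample is used once, so $\omega_i^s\le\alpha^s$ and square summability is automatic. The proofs, given in the appendix, rest on two points:

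1. Samples that will never be used again contribute a partial sum of a convergent martingale.
2. The other samples generated so far have vanishing total weight.

## 6. Discussion and Future Work

Proposition 3.1 uses little about the feedback protocol. It requires a common step size, gradients that are recent on the step-size clock, and a convergent noise series. It therefore also applies to other rules for averaging or discarding past gradients whenever (a)–(c) hold.

As in the theorems of [13], the conclusion is convergence to the Nash set, and it relies on Assumption 3.1. We have not determined whether that assumption can be dropped under Assumption 5.1, or whether play must select a single equilibrium when there are several.

## Appendix. Proofs for Section 5.3

### A. Proof of Theorem 5.2

Only condition (c) of Proposition 3.1 needs checking. Fix a player and drop the index $i$ from $a$, $\omega$, $\eta$ and $\xi$. Assumption 5.1 implies $m^t\to\infty$. Hence $\mu^t=\min_{k\ge t}m^k$ tends to infinity, and $q^t=\max\{k:m^k\le t\}$ is finite. Note that $\mu^t\le t\le q^t$.

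A sample from a round in $[\mu^t,t)$ is used only in rounds in $[\mu^t,q^t]$. Round $k$ distributes total weight $\alpha^k$. Therefore

$$\sum_{\mu^t\le s<t}\omega^s\le\sum_{k=\mu^t}^t\alpha^k+\sum_{k=t}^{q^t}\alpha^k\le2\sup_{k\ge t}\delta^k\longrightarrow0.\tag{A.1}$$

The second inequality holds because $\mu^t=m^j$ for some $j\ge t$, and $m^{q^t}\le t$.

Put $\zeta^{s+1}=\|\xi^{s+1}\|-\mathbf E[\|\xi^{s+1}\|\mid\mathcal F^s]$. The partial sums of $\sum_s\omega^s\xi^{s+1}$ and $\sum_s\omega^s\zeta^{s+1}$ are $L^2$-bounded martingales, so both series converge almost surely. A sample from a round $s<\mu^t$ has received its entire weight before round $t$. Since $\|\xi^{s+1}\|\le\zeta^{s+1}+\sigma$, it follows that

$$\Big\|\sum_{k<t}\eta^k-\sum_{s<\mu^t}\omega^s\xi^{s+1}\Big\|\le\sum_{\mu^t\le s<t}\omega^s\|\xi^{s+1}\|\le\sum_{\mu^t\le s<t}\omega^s\zeta^{s+1}+\sigma\sum_{\mu^t\le s<t}\omega^s.$$

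The right side tends to zero almost surely, by the Cauchy criterion and (A.1). Thus $\sum_k\eta^k$ converges almost surely. ∎

### B. Proof of Lemma 5.1

The sample from round $s$ arrives in some round $r=O(s\log s)$. It is out of use once the sample from round $r+1$ has arrived, which happens by round $O(s\log^2s)$. So each sample is used finitely often, and $m^t\to\infty$. Moreover, for large $s$,

$$s\in\tilde{\mathcal G}_i^t\quad\Longrightarrow\quad s\le t\le s\log^3s\le s^2.$$

For large $s$ we also have

$$\sum_{s\le k\le s\log^3s}\alpha^k\le\frac{1/s+3\log\log s}{\log s\,\log\log s}\le\frac4{\log s}.$$

Taking $s=m^t$ gives $\delta^t\le4/\log m^t\to0$, which is Assumption 5.1. The same bound gives $\omega_i^s\le4/\log s\le8/\log t$ whenever $s\in\tilde{\mathcal G}_i^t$ and $t\ge t_0$, for some $t_0$. Since $\sum_sa_i^{t,s}=\alpha^t$,

$$\sum_s(\omega_i^s)^2=\sum_t\sum_sa_i^{t,s}\omega_i^s\le O(1)+\sum_{t\ge t_0}\frac8{t\log^2t\,\log\log t}<\infty.\qquad∎$$
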